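\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ii}{\mathrm{i}}

\title[Differential transcendence and identifiability]{Differential transcendence and identifiability for reaction--diffusion models with generic rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
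Algebraic identifiability tests for PDE models describe a generic solution, which satisfies no algebraic differential equation beyond those implied by the model. An experiment produces the solution of a particular initial-boundary value problem. We prove that, for a large class of rational reaction--diffusion systems on an interval, such solutions are themselves generic. Suppose that an equilibrium satisfies an explicit connectivity and nonlinearity condition, and that the diffusion and reaction rates are algebraically independent over the remaining data. Then every spatially nonconstant no-flux solution converging exponentially to this equilibrium is generic. For families that contain a suitable stable no-flux member, a prescribed nonconstant positive initial condition gives a generic solution for almost all parameters, whatever the long-time dynamics. In both settings, for almost all true parameter values, the output of one solution determines every algebraically identifiable function. The results apply to the Fisher, Lotka--Volterra competition, Schnakenberg, Brusselator, Gray--Scott and Gierer--Meinhardt models.
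\end{abstract}

\maketitle

\section{Introduction}

Partial differential equation (PDE) models are fitted to spatio-temporal data throughout biology and chemistry, usually with only some of their variables observed. Before fitting, one would like to know which parameters noise-free data can determine. This is the \emph{structural identifiability problem}.

For rational ordinary differential equation (ODE) models, differential algebra solves this problem for generic initial conditions~\cite{HOPY}, although special initial conditions can behave differently~\cite{SAD}. The method was carried over to classes of PDEs in~\cite{RKE,BTFB}. Byrne, Harrington, Ovchinnikov, Pogudin, Rahkooy and Soto~\cite{BHOPRS} gave it a general foundation. They proved that the functions of the parameters that are identifiable from a \emph{generic solution} are generated by the coefficients of the input-output equations.

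A generic solution is an algebraic construction. An experiment starts from a step, a bump or an unknown state, and obeys boundary conditions. To pass from one to the other, the authors of~\cite{BHOPRS} compute a Wronskian and argue by hand that it does not vanish. This step is not algorithmic, and it has to be repeated for each model, output and initial condition. For two competing species with one observed, the symbolic computation did not finish, and they obtained numerical evidence only. Salmaniw and Browning~\cite{SB} handle all initial data by elliptic methods, for fully observed equations that are linear in the parameters. Initial conditions for a class of particle density models are analyzed in~\cite{CBB}. The same gap appears in equation discovery. There, uniqueness of a polynomial PDE is equivalent to algebraic independence of derivatives of the solution~\cite{SBBK}, but the Jacobian criterion of that work can certify at most two functions of $(x,t)$.

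We show that the gap closes for many systems of the form
\begin{equation}\label{eq:sys}
\partial_t v_i=d_i\,\partial_x^2v_i+\tau_i f_i(v),\qquad 1\leqslant i\leqslant n,\quad 0<x<\pi,
\end{equation}
where the $f_i$ are rational functions and $d_i,\tau_i>0$. The reason is that \emph{their actual solutions are generic}: all the functions $\partial_x^jv_i$ are algebraically independent. We require an \emph{admissible} equilibrium (Definition~\ref{def:adm}). For polynomial kinetics with $n\geqslant2$, it suffices that the Jacobian be strongly connected and that some $f_a$ have nonzero first and second derivatives in $v_a$ there.

Theorem~\ref{thm:main} states that, for algebraically independent $d_i,\tau_i$, \emph{every} spatially nonconstant no-flux solution that converges exponentially to an admissible equilibrium is generic. The exceptional set of rates has measure zero and is the same for all these solutions. Theorem~\ref{thm:prescribed} treats a prescribed initial condition and almost all parameters, with no assumption on the dynamics at those parameters. It allows parameters in the initial condition and in the boundary fluxes, provided that the family contains one suitable stable no-flux member. In both settings the Wronskian step becomes unnecessary, for all outputs at once (Corollary~\ref{cor:ident}).

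These are also transcendence theorems, in the spirit of H\"older's theorem on the Gamma function. For instance, no positive, spatially nonconstant solution of
\[
u_t=u_{xx}+u(1-u),\qquad u_x(0,t)=u_x(1,t)=0,
\]
satisfies any further algebraic differential equation with constant coefficients. This contrasts with the explicit travelling wave on the line~\cite{AZ}, and with the explicit solutions of Lotka--Volterra systems at special parameters~\cite{CD}. Algebraic independence for the Lotka--Volterra ODE is studied in~\cite{DN}. We know of no earlier theorem of this kind for the boundary value problems considered here.

The proof of Theorem~\ref{thm:main} has three main steps:
\begin{itemize}
\item We expand the solution as $t\to\infty$, following Foias and Saut~\cite{FS}. From the expansion we extract a two-variable formal series that inherits every relation and in which the initial data no longer appear.
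\item We adapt an argument of Hurwitz~\cite{Hurwitz}; compare Ostrowski's work on Dirichlet series~\cite{Ostrowski}. A relation confines the indices at which this series acquires new poles, as a function of the rates, to an algebraic curve.
\item We show that these indices are Zariski dense, using a weak-coupling limit or a congruence modulo large primes.
\end{itemize}
The use of resonances as an obstruction to integrability goes back to Poincar\'e; see~\cite{ZS} for wave equations.

Our results are limited to one space dimension and to almost all values of the true parameters, whereas strong identifiability in~\cite{BHOPRS} asks for all values. Competing parameters and solutions are unrestricted. We make no converse claim, since known initial or boundary data may identify further parameters.

Section~\ref{sec:prelim} contains the definitions, and Section~\ref{sec:results} the theorems and their proofs. Section~\ref{sec:alg} records the resulting procedure. Section~\ref{sec:examples} applies it to models from mathematical biology, including the single-output competition model of~\cite{BHOPRS}, posed on an interval.

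\section{From actual solutions to generic solutions}\label{sec:prelim}

We consider~\eqref{eq:sys} with $f_i\in\RR(v_1,\ldots,v_n)$. An interval of length $L$ reduces to this case on replacing $d_i$ by $\pi^2d_i/L^2$. The \emph{no-flux} conditions are $\partial_xv(0,t)=\partial_xv(\pi,t)=0$. Solutions are classical for $t>0$ and avoid the poles of $f$. We use the standard fact that the solutions of the boundary value problems below are real analytic for $0<x<\pi$, $t>0$; see~\cite{Friedman} and~\cite[Section~3.4]{Henry}.

\begin{definition}[Generic solution]
A solution $v$ is \emph{generic} if the functions $\partial_x^jv_i$, $1\leqslant i\leqslant n$, $j\geqslant0$, are algebraically independent over $\CC$. A \emph{relation} is a nonzero polynomial in these derivatives, with constant coefficients, that vanishes on $v$.
\end{definition}

Time derivatives can be eliminated using~\eqref{eq:sys}. So $v$ is generic exactly when every differential polynomial vanishing on it lies in the differential ideal of the system. This is the notion of~\cite[Definition~4]{BHOPRS}, with the parameters fixed. By analyticity, a generic solution remains generic on every nonempty open set.

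\begin{definition}[{Identifiability \cite[Definition~5]{BHOPRS}}]
Let~\eqref{eq:sys} depend rationally on a parameter vector $k$, and let the output $y$ be a vector of rational functions of $k$ and the $\partial_x^jv_i$. Regard these quantities as indeterminates, and define $\partial_t$ by~\eqref{eq:sys}. A function $H\in\CC(k)$ is \emph{algebraically identifiable} if it lies in the field generated over $\CC$ by $y$ and its derivatives.
\end{definition}

\begin{definition}[Admissible equilibrium]\label{def:adm}
Let $v^*\in\RR^n$ satisfy $f(v^*)=0$, and put $J=f'(v^*)$. We call $v^*$ \emph{admissible} if the directed graph of nonzero off-diagonal entries of $J$ is strongly connected and, for some index $a$, one of the following holds. In both conditions $u=v_a-v_a^*$.
\begin{enumerate}[label=(N\arabic*)]
\item\label{N1} We have $J_{aa}\ne0$, and there is $b\ne a$ with the following property. If $\varphi(u)$ and $\psi(u)$ are obtained from $f_a$ and $f_b$ by setting $v_i=v_i^*$ for all $i\ne a$, then the functions $(\varphi\frac{d}{du})^j\psi$, $j\geqslant0$, are linearly independent.
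\item\label{N2} The matrix $J'=(J_{ij})_{i,j\ne a}$ is invertible. Solving the equations $f_i=0$, $i\ne a$, near $v^*$ and substituting into $f_a$ gives a rational function $\varphi(u)$ with only simple zeros in $\CC$, a pole at infinity, and $\varphi''(0)\ne0$.
\end{enumerate}
\end{definition}

\begin{remark}\label{rem:adm}
The independence in~\ref{N1} holds if $\varphi,\psi$ are polynomials with $\deg\varphi\geqslant2$ and $\psi\ne0$, because the degrees increase with $j$. For $n\geqslant2$, strong connectivity always provides $b$ with $\psi\ne0$. For $n=1$, admissibility means that $\varphi(u)=f(v^*+u)$ has the properties in~\ref{N2}.
\end{remark}

\section{Results}\label{sec:results}

\subsection{Solutions that converge to an equilibrium}

\begin{theorem}\label{thm:main}
Let $v^*$ be an admissible equilibrium, and let $\FF$ be the field generated by its coordinates and the coefficients of $f$. Assume that $d_1,\ldots,d_n,\tau_1,\ldots,\tau_n$ are algebraically independent over $\FF$. Let $v$ be a no-flux solution of~\eqref{eq:sys} such that $\partial_xv\not\equiv0$ and $\|v(\cdot,t)-v^*\|_\infty=O(e^{-\eta t})$ as $t\to\infty$, for some $\eta>0$. Then $v$ is generic.
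\end{theorem}

\begin{remark}\label{rem:ratios}
Multiplying all the $d_i,\tau_i$ by one constant only rescales time. So it is enough that their $2n-1$ ratios to $\tau_1$ be algebraically independent. If $v^*$ is linearly stable for the PDE, then convergence to it is automatically exponential.
\end{remark}

We prepare the proof with several lemmas. Throughout this subsection the hypotheses of the theorem hold, and we translate so that $v^*=0$. Write
\[
f(v)=Jv+g(v),\quad D=\diag(d_i),\quad T=\diag(\tau_i),\quad A=D\partial_x^2+TJ,
\]
and put $h(s)=\det(\diag(s)-J)$ for $s=(s_1,\ldots,s_n)$. The first part of the next lemma is known in the theory of principal minors (cf.~\cite{HL}); we include a proof.

\begin{lemma}\label{lem:irred}
Let $n\geqslant2$.
\begin{enumerate}[label=(\alph*)]
\item The polynomial $h$ is absolutely irreducible and not homogeneous. At a generic zero $s$ of $h$, every $s_i$ is transcendental, and the kernel of $\diag(s)-J$ is spanned by a vector $\be(s)$ with $a$-th coordinate $1$.
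\item For $l\geqslant1$, the characteristic polynomial of $TJ-l^2D$ is irreducible over $\FF(d,\tau)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The polynomial $h$ has degree one in each variable. A nontrivial factorization therefore splits the indices into a set $C$ and its complement. Comparing leading coefficients identifies the factors with the two corresponding principal minors of $\diag(s)-J$. Hence the principal submatrices of $J$ satisfy $\det J_Z=\det J_{Z\cap C}\det J_{Z\setminus C}$ for every index set $Z$.

Take a shortest directed cycle meeting both $C$ and its complement, and let $Z$ be its vertex set. By minimality, a chord can only point backwards along an arc that lies entirely inside or entirely outside $C$. So no other cycle in $Z$ meets both parts. Thus $\det J_Z-\det J_{Z\cap C}\det J_{Z\setminus C}$ is a single nonzero product, a contradiction.

If $h$ were homogeneous, it would equal $s_1\cdots s_n$, which is reducible. Finally, $h$ divides no nonzero polynomial that omits a variable. Apply this to polynomials in one $s_i$, and to the principal minor that omits row and column $a$.

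(b) The characteristic polynomial is $\tau_1\cdots\tau_n\,h\bigl((\lambda+l^2d_i)/\tau_i\bigr)$. It is irreducible in $\FF(\tau)[\lambda,d]$ by (a), and Gauss's lemma applies.
\end{proof}

A \emph{mode} is a pair $(l,\lambda)$, where $l\geqslant0$ is an integer and $\lambda$ is an eigenvalue of $TJ-l^2D$ with $\re\lambda<0$. Let $S$ be the additive monoid generated by these $\lambda$. It has finitely many elements in each half-plane $\re\mu>-R$. Hence the formal sums
\[
\sum_{\mu\in S}p_\mu(x,t)e^{\mu t},\qquad p_\mu\in\CC[t,e^{\pm\ii x}],
\]
form a differential ring $\mathcal{A}$.

\begin{lemma}[{cf.~\cite{FS}}]\label{lem:expansion}
There is a formal solution $\hat v=\sum p_\mu e^{\mu t}\in\mathcal{A}^n$ of~\eqref{eq:sys}, even in $x$ and with $p_0=0$, that satisfies every relation of $v$. Moreover, $\partial_x\hat v\ne0$.
\end{lemma}

\begin{proof}
Extend $v$ evenly and $2\pi$-periodically. Write $w=O_R$ if every Sobolev norm of $w(\cdot,t)$ is $O(e^{-Rt})$. Parabolic smoothing gives $v=O_\eta$. A finite sum in $\mathcal{A}$ that is $O_R$ has no terms with $\re\mu>-R$.

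We use the following linear fact. Let $w$ be even, $w\to0$, and $\partial_tw-Aw=O_R$. Then, for any $R'<R$, the function $w$ equals $O_{R'}$ plus a finite sum in $\mathcal{A}^n$ annihilated by $\partial_t-A$. This follows from an energy estimate on the high Fourier components and variation of constants on the finitely many others.

Suppose that $v=q+O_R$, with $q$ an even finite sum and $R\geqslant\eta$. Initially $q=0$ and $R=\eta$. Since $g$ vanishes to second order, $g(v)=g(q)+O_{R+\eta}=q_1+O_{R+\eta}$, where $q_1$ is a Taylor polynomial of $g$ evaluated at $q$. Choose an even finite sum $q_2$, with the same exponents as $q_1$, such that $(\partial_t-A)q_2=Tq_1$. The linear fact, applied to $v-q_2$, gives a finite sum $q'$ with
\[
v=q'+O_{R+\eta/2},\qquad(\partial_t-A)q'=Tq_1.
\]
The sums obtained by iteration stabilize term by term to a formal solution $\hat v$. If $P(v)=0$, then $P(q)=O_R$ at each stage, so $P(\hat v)=0$.

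Now suppose that $\partial_x\hat v=0$. Then $w=\partial_xv$ is $O_R$ for all $R$. It is odd and satisfies $\partial_tw=Aw+B(t)w$, where $\|B(t)\|=O(e^{-\eta t})$ on $L^2$. For $l\geqslant1$, the matrix $TJ-l^2D$ has simple eigenvalues, by Lemma~\ref{lem:irred} if $n\geqslant2$. Its eigenvectors tend to the standard basis as $l\to\infty$, because the $d_i$ are distinct. So, on odd functions, there is an equivalent Hilbert norm in which $A$ has an orthonormal eigenbasis.

Take $t_0$ with $\int_{t_0}^\infty\|B\|\leqslant\frac12$, and let $\Pi$ be the spectral projection onto $\re\lambda\geqslant-R$. The rapid decay of $w$ gives
\begin{multline*}
w(t)=e^{(t-t_0)A}(1-\Pi)w(t_0)+\int_{t_0}^te^{(t-t')A}(1-\Pi)B(t')w(t')\,dt'\\
-\int_t^\infty e^{(t-t')A}\Pi B(t')w(t')\,dt'.
\end{multline*}
Hence the finite number $M=\sup_{t\geqslant t_0}e^{R(t-t_0)}\|w(t)\|$ satisfies $M\leqslant\|(1-\Pi)w(t_0)\|+M/2$. Thus $\|w(t_0)\|\leqslant2\|(1-\Pi)w(t_0)\|$, which tends to zero as $R\to\infty$. So $w$ vanishes for all large times. By analyticity $w\equiv0$, contrary to the hypothesis.
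\end{proof}

The next lemma will let us isolate one mode, however many are present.

\begin{lemma}\label{lem:face}
Let $n\geqslant2$, and let $(l,\lambda)$ be a mode with $l\geqslant1$. If $N\geqslant1$ is an integer and $N\lambda=\lambda_1+\cdots+\lambda_q$ for modes $(l_j,\lambda_j)$, then $q=N$ and every $(l_j,\lambda_j)$ equals $(l,\lambda)$.
\end{lemma}

\begin{proof}
By Hensel's lemma, the eigenvalues of $TJ-D/\varepsilon$ are Laurent series
\[
E_i(\varepsilon)=-d_i\varepsilon^{-1}+\sum_{\rho\geqslant0}\beta_{i\rho}\varepsilon^\rho,\qquad\beta_{i\rho}\in\FF(d,\tau).
\]
Each has infinitely many terms. Otherwise, setting $\varepsilon=1$ would contradict Lemma~\ref{lem:irred}(b).

By algebraic independence, $d\mapsto d/\varepsilon$ defines an embedding of $\FF(d,\tau)$ in $\CC((\varepsilon))$ over $\FF(\tau)$. Extend it to the algebraic closures. It sends $\lambda$ to some $E_i(\varepsilon/l^2)$. It sends $\lambda_j$ to some $E_{i_j}(\varepsilon/l_j^2)$ if $l_j\geqslant1$, and to a constant if $l_j=0$.

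The coefficients of $\varepsilon^{-1}$ give $Nl^2d_i=\sum_{l_j\geqslant1}l_j^2d_{i_j}$, so all $i_j$ equal $i$. The higher coefficients then give $Nl^{-2\rho}=\sum_{l_j\geqslant1}l_j^{-2\rho}$ for infinitely many $\rho$. Letting $\rho\to\infty$ shows that exactly $N$ of the $l_j$ are nonzero, and that these equal $l$. The corresponding $\lambda_j$ equal $\lambda$. The other $\lambda_j$ have negative real parts and sum to zero, so there are none.
\end{proof}

We next describe how a relation restricts poles.

\begin{lemma}[{cf.~\cite{Hurwitz}}]\label{lem:hurwitz}
Let $K$ be a field of characteristic zero, let $U=\sum_{N\geqslant1}U_Nz^N$ with $U_N\in K[\zeta^{\pm1}]^n$, and let $\theta=\zeta\partial_\zeta$. Suppose that the coordinates of $U,\theta U,\theta^2U,\ldots$ are algebraically dependent over $K$. Then there are a nonzero row $I(X)\in K[X]^n$, a finite set $E\subset K$ containing its coefficients, and an integer $\gamma$ with the following property.

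Let $N>\gamma$, and let $\mathcal{O}\subset K$ be a subring containing $E$ and the coefficients of $U_1,\ldots,U_{N-1}$. If $c\,\zeta^m$ is the highest term of $U_N$ with $c\notin\mathcal{O}^n$, then $I(m)c\in\mathcal{O}$.
\end{lemma}

\begin{proof}
Choose a nonzero polynomial $P$ of least total degree with $P(U)=0$. Its nonzero partial derivatives do not vanish at $U$. So its linearization at $U$ has the form $z^\gamma\mathcal{L}+O(z^{\gamma+1})$, with
\[
\mathcal{L}=\sum_{j\leqslant q}\zeta^jI_j(\theta),\qquad I_q\ne0,
\]
a finite sum in which the $I_j$ are rows of polynomials. Put $I=I_q$, and let $E$ consist of the coefficients of $P$ and of the $I_j$.

For $N>\gamma$ we have $2N>N+\gamma$. Taylor's formula at $U$ then shows that $-\mathcal{L}U_N$ is the coefficient of $z^{N+\gamma}$ in $P(\sum_{j<N}U_jz^j)$. Hence $\mathcal{L}U_N\in\mathcal{O}[\zeta^{\pm1}]$. Its coefficient of $\zeta^{m+q}$ is $I(m)c$ plus contributions from higher terms of $U_N$, and these lie in $\mathcal{O}$.
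\end{proof}

To contradict Lemma~\ref{lem:hurwitz} we need many poles. The difficulty is that their residues are long sums with varying signs. For one equation we control them $p$-adically.

Let $\varphi\in\FF(u)$ have only simple zeros and a pole at infinity, with $\varphi(0)=0$, $\varphi'(0)=1$ and $\varphi''(0)\ne0$. Fix integers $l_1\ne l_2$ and an indeterminate $\delta$. Define derivations of $\FF(\delta)[[z_1,z_2]]$ by $\theta z_\nu=l_\nu z_\nu$ and $\partial_tz_\nu=(1-\delta l_\nu^2)z_\nu$. The equation $\partial_tW=-\delta\theta^2W+\varphi(W)$ has a unique solution $W=\sum w_{ij}z_1^iz_2^j=z_1+z_2+\cdots$. With brackets denoting coefficients, it is given by
\begin{equation}\label{eq:scalar}
\bigl(N-1+\delta(m^2-Q)\bigr)w_{ij}=[\varphi(W)-W]_{ij},
\end{equation}
where $N=i+j$, $m=il_1+jl_2$ and $Q=il_1^2+jl_2^2$.

\begin{lemma}\label{lem:padic}
There are infinitely many primes $p$ with the following property. If $i+j=p+1$ and $i,j\geqslant2$, then $m^2\ne Q$, the coefficient $w_{ij}$ has a pole at $\delta_0=-p/(m^2-Q)$, and all coefficients of total degree at most $p$ are regular at $\delta_0$.
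\end{lemma}

\begin{proof}
Let $u_\nu$ be the nonzero zeros of $\varphi$, and put
\[
\Psi(u)=u\prod_\nu(1-u/u_\nu)^{1/\varphi'(u_\nu)}.
\]
Partial fractions give $\Psi'/\Psi=1/\varphi$. The compositional inverse $\Phi$ of $\Psi$ therefore satisfies $w\Phi'(w)=\varphi(\Phi(w))$, and so $\Phi''(0)=\varphi''(0)$.

Cassels' theorem~\cite{Cassels} states that a finitely generated field of characteristic zero embeds in $\QQ_p$, for infinitely many $p$, so that finitely many prescribed nonzero elements become units. Apply it to the field generated by $\FF$ and the $u_\nu$, and to the elements $u_\nu$, $\varphi'(u_\nu)$, $\varphi''(0)$ and $l_1-l_2$. Binomial coefficients of $p$-adic integers are $p$-adic integers. So $\Psi$, $\Phi$ and $\Gamma=\Phi''/\Phi'=\sum\Gamma_\rho w^\rho$ have coefficients in $\ZZ_p$. Write $\Phi'=\prod_{\rho\geqslant1}(1-\alpha_\rho w^\rho)^{-1}$ with $\alpha_\rho\in\ZZ_p$. Logarithmic differentiation gives $\Gamma_{p-1}=\alpha_1^p+p\alpha_p$. This is a unit, because $\alpha_1=\varphi''(0)$.

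The series $Y=\Psi(W)=\sum y_{ij}z_1^iz_2^j=z_1+z_2+\cdots$ satisfies
\begin{equation}\label{eq:Y}
\bigl(N-1+\delta(m^2-Q)\bigr)y_{ij}=-\delta\,[\Gamma(Y)(\theta Y)^2]_{ij}.
\end{equation}
For the pair $(i,j)$ in the statement, $j\equiv1-i$ modulo $p$, so
\[
m^2-Q\equiv i(i-1)(l_1-l_2)^2\not\equiv0\pmod p.
\]
Thus $\delta_0\in p\ZZ_p$. In total degrees $2,\ldots,p$, the factor on the left of~\eqref{eq:Y} is a unit at $\delta_0$. By induction, the coefficients of $Y$ in these degrees are regular at $\delta_0$, with values in $p\ZZ_p$.

The bracket in~\eqref{eq:Y} for our pair involves only coefficients of degree at most $p$. Since $\binom{p-1}{\rho}\equiv(-1)^\rho$ for $0\leqslant\rho<p$, its value at $\delta_0$ is congruent to
\[
\Gamma_{p-1}\bigl[(z_1+z_2)^{p-1}(l_1z_1+l_2z_2)^2\bigr]_{ij}\equiv(-1)^i(l_1-l_2)^2\,\Gamma_{p-1}\not\equiv0.
\]
Hence $y_{ij}$ has a pole at $\delta_0$. Each coefficient of $W=\Phi(Y)$ differs from the corresponding coefficient of $Y$ by a polynomial in those of lower degree. The lemma follows.
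\end{proof}

Now let $n\geqslant2$. Let $s$ be a generic zero of $h$ over $\FF$, and let $r=(r_1,\ldots,r_n)$ be indeterminates. Put $K_0=\FF(s)$ and $K=K_0(r)$. The \emph{standing wave} is the series
\[
U=\sum_{N\geqslant1}\ \sum_{|m|\leqslant N}c_{N,m}z^N\zeta^m,\qquad c_{N,m}\in K^n,
\]
with first term $\be(s)z(\zeta+\zeta^{-1})$ that satisfies
\begin{equation}\label{eq:wave}
\diag\bigl(m^2s+(N-m^2)r\bigr)\,c_{N,m}=[f(U)]_{N,m}.
\end{equation}
For $N\geqslant2$, this is a linear system for $c_{N,m}$ in terms of coefficients with smaller $N$. Its determinant is
\[
h_{N,m}=h\bigl(m^2s+(N-m^2)r\bigr)\in K_0[r].
\]
If $m^2=N$, then $h_{N,m}=h(Ns)$ is a nonzero element of $K_0$, because $h$ is irreducible and not homogeneous. Otherwise $h_{N,m}$ is an irreducible polynomial in $r$. So $U$ exists and is unique, and $c_{N,-m}=c_{N,m}$.

Call $(N,m)$ \emph{resonant} if $N\geqslant2$, $0\leqslant m\leqslant N$, $m^2\ne N$, and $c_{N,m}$ has a pole along $h_{N,m}=0$.

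\begin{lemma}\label{lem:divisors}
The polynomials $h_{N,m}$ with $N\geqslant2$, $m\geqslant0$ and $m^2\ne N$ are pairwise nonproportional over $K_0$. Consequently, every $c_{N,m}$ becomes polynomial in $r$ after multiplication by a product of polynomials $h_{N',m'}$ with $(N',m')$ resonant.
\end{lemma}

\begin{proof}
Divide $h_{N,m}$ by its coefficient of $r_1\cdots r_n$. The coefficient of $r_2\cdots r_n$ becomes $(m^2s_1-J_{11})/(N-m^2)$. Since $s_1$ is transcendental over $\FF$, proportionality of $h_{N,m}$ and $h_{N',m'}$ forces $(N',m'^2)=\kappa(N,m^2)$ for some $\kappa>0$. Then $h(\kappa X)=\kappa^nh(X)$. As $h$ is not homogeneous, $\kappa=1$.

Thus the recursion divides by $h_{N,m}$ only when computing $c_{N,\pm m}$. If no pole appears there, none appears later.
\end{proof}

\begin{lemma}\label{lem:dense}
The resonant pairs are Zariski dense in the $(N,m)$-plane.
\end{lemma}

\begin{proof}
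We show that every $\varrho>0$ is the limit of $m^2/N$ along a sequence of resonant pairs with $N\to\infty$. This suffices. Indeed, give $N$ weight two and $m$ weight one. If a polynomial vanishes on all resonant pairs, then its part of top weight vanishes at $(1,\sqrt\varrho)$ for all $\varrho$, and so is zero.

The equation $h(s)=0$ reads
\begin{equation}\label{eq:schur}
s_a=J_{aa}+(J_{aj})_{j\ne a}\bigl(\diag(s_i)_{i\ne a}-J'\bigr)^{-1}(J_{ia})_{i\ne a},
\end{equation}
where $J'=(J_{ij})_{i,j\ne a}$. So the $s_i$ with $i\ne a$ freely generate $K_0$. We will multiply $s_i$ and $r_i$, for all $i\ne a$, by $\varepsilon^{-1}$ or by $\varepsilon$. Either substitution maps $K_0[r]$ into $K_0(\varepsilon)[r]$. A bar denotes the value at $\varepsilon=0$, except that $\bar h_{N,m}$ denotes the leading coefficient of $h_{N,m}$ at $\varepsilon=0$. An element of $K_0(\varepsilon)[r]$ that is regular at $\varepsilon=0$ has its value in $K_0[r]$. Hence Lemma~\ref{lem:divisors} gives the following.
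\begin{quote}
$(*)$ If a power of $\varepsilon$ times a coordinate of $c_{N,m}$ is regular at $\varepsilon=0$, then each irreducible factor in $K_0[r]$ of the denominator of its value divides $\bar h_{N',m'}$ for some resonant $(N',m')$.
\end{quote}

\smallskip\noindent\emph{Case 1: \ref{N1} holds.}
Use the factor $\varepsilon^{-1}$. Then $\bar s_a=J_{aa}$, and the coordinates of $\be(s)$ other than the $a$-th are $O(\varepsilon)$. For $i\ne a$, write the $i$-th coordinate of $c_{N,m}$ as $\varepsilon c^{(i)}_{N,m}$. In these unknowns and the $a$-th coordinate, system~\eqref{eq:wave} becomes triangular at $\varepsilon=0$. Its determinant there is
\[
\bar h_{N,m}=\bigl((m^2-1)J_{aa}+(N-m^2)r_a\bigr)\prod_{i\ne a}\bigl(m^2s_i+(N-m^2)r_i\bigr),
\]
which is nonzero for $N\geqslant2$. By induction, all these unknowns are regular at $\varepsilon=0$. The $a$-th coordinate $u=\sum u_{N,m}z^N\zeta^m$ of $\bar U$ satisfies
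\begin{align*}
\bigl(m^2J_{aa}+(N-m^2)r_a\bigr)u_{N,m}&=[\varphi(u)]_{N,m},\\
\bigl(m^2s_b+(N-m^2)r_b\bigr)\bar c^{(b)}_{N,m}&=[\psi(u)]_{N,m}.
\end{align*}
The first equation shows that $u_{N,m}\in\FF(r_a)$. These functions are regular at $r_a=J_{aa}$, where the recursion divides by $(N-1)J_{aa}$. At that value $u=\Phi(z(\zeta+\zeta^{-1}))$, where $\Phi(w)=w+\cdots$ solves $J_{aa}w\Phi'=\varphi(\Phi)$.

The substitution $u=\Phi(w)$ turns $\varphi\frac{d}{du}$ into $J_{aa}w\frac{d}{dw}$. So~\ref{N1} implies that $\psi(\Phi(w))$ is not a polynomial. By the binomial theorem, there are infinitely many $N$ such that $[\psi(u)]_{N,m}$ is a nonzero element of $\FF(r_a)$ whenever $0\leqslant m\leqslant N$ and $m\equiv N\pmod2$.

If also $m^2\ne N$, then $\bar c^{(b)}_{N,m}$ has a pole along $m^2s_b+(N-m^2)r_b=0$. By $(*)$, some resonant pair has $m'^2/N'=m^2/N$. These ratios are dense in $(0,\infty)$. Only finitely many resonant pairs have $N'$ below a given bound, so the required sequences exist.

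\smallskip\noindent\emph{Case 2: \ref{N2} holds.}
Use the factor $\varepsilon$. By~\eqref{eq:schur}, $\bar s_a=\varphi'(0)\ne0$. Define $\delta$ by $r_a=\varphi'(0)(1-\delta)$. Then
\[
\bar h_{N,m}=\det(-J')\,\varphi'(0)\bigl(N-1+\delta(m^2-N)\bigr)
\]
is the value of $h_{N,m}$ at $\varepsilon=0$. The vector $\be(s)$ is regular there because $J'$ is invertible, and hence so are all $c_{N,m}$.

In the limit, \eqref{eq:wave} gives $f_i(\bar U)=0$ for $i\ne a$. Its $a$-th row becomes~\eqref{eq:scalar} for the function $\varphi/\varphi'(0)$, with $(l_1,l_2)=(-1,1)$ and $z_\nu=z\zeta^{l_\nu}$. Apply Lemma~\ref{lem:padic} and $(*)$. For infinitely many primes $p$ and all even $m$ with $0\leqslant m\leqslant p-3$, some resonant pair satisfies
\[
\frac{m'^2-1}{N'-1}=\frac{m^2-1}{p}.
\]
These numbers approximate every $\varrho>0$, and we conclude as in Case~1.
\end{proof}

\begin{proposition}\label{prop:wave}
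The coordinates of $U,\theta U,\theta^2U,\ldots$, where $U$ is the standing wave and $\theta=\zeta\partial_\zeta$, are algebraically independent over $K$.
\end{proposition}

\begin{proof}
Suppose not, and apply Lemma~\ref{lem:hurwitz}. After clearing denominators, we may assume that $I=I(r,X)$ is polynomial in $r$ over $K_0$.

For a resonant pair $(N,m)$, let $\mathcal{O}$ be the local ring of $K_0[r]$ at $h_{N,m}$. By Lemma~\ref{lem:divisors}, the coefficients $c_{N',m'}$ with $N'\leqslant N$, other than $c_{N,\pm m}$, lie in $\mathcal{O}^n$. For all but finitely many resonant pairs we also have $N>\gamma$ and $E\subset\mathcal{O}$. Then $I(r,m)c_{N,m}\in\mathcal{O}$.

The residue field of $\mathcal{O}$ is $K_0(s')$, where $s'=m^2s+(N-m^2)r$ is a generic zero of $h$ over $K_0$. The pole of $c_{N,m}$ is simple. By~\eqref{eq:wave}, the residue class of $h_{N,m}c_{N,m}$ is a nonzero multiple of $\be(s')$. Therefore
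\begin{equation}\label{eq:indicial}
I\Bigl(\frac{s'-m^2s}{N-m^2},\,m\Bigr)\,\be(s')=0.
\end{equation}
This is an identity in the function field of $h=0$ over $K_0$, which does not depend on the pair. By Lemma~\ref{lem:dense}, it remains true when $N$ and $m$ are indeterminates. We regard them as such from now on.

Put $\nu=N-m^2$, $r'=(s'-m^2s)/\nu$ and $K_1=K_0(m,r')$. Then $\be(s')$ is an eigenvector, with eigenvalue $\nu$, of the matrix
\[
B=\diag(r')^{-1}\bigl(J-m^2\diag(s)\bigr)
\]
over $K_1$. The field $K_1(\nu)=K_0(s',N,m)$ is thus algebraic over $K_1$, and it has transcendence degree $n+1$ over $K_0$. So $m,r'_1,\ldots,r'_n$ are algebraically independent over $K_0$.

The characteristic polynomial of $B$ is proportional to $h(m^2s+Xr')$. This polynomial is irreducible in $K_0(m,X)[r']$. It has no nonconstant factor in $K_0(m)[X]$, because its value at $r'=0$ is $h(m^2s)\ne0$. By Gauss's lemma, it is irreducible in $K_1[X]$.

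The rows in $K_1^n$ that annihilate $\be(s')$ form a proper subspace invariant under $B$. This subspace is therefore zero. By~\eqref{eq:indicial}, $I(r',m)=0$, and so $I=0$, a contradiction.
\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $v$ satisfies a relation, and let $\hat v$ be as in Lemma~\ref{lem:expansion}. We will use that formal series with coefficients in a subfield of $\CC$ are algebraically dependent over that subfield if they are so over $\CC$.

\smallskip\noindent\emph{Case 1: $n\geqslant2$.}
Among the exponents with $\partial_xp_\mu\ne0$, choose one, $\lambda$, with the largest real part. The coefficient of $e^{\lambda t}$ in $g(\hat v)$ involves only exponents with larger real part, so it is independent of $x$. Hence, for some $l\geqslant1$, the $\cos lx$ component of $p_\lambda e^{\lambda t}$ is a nonzero solution of $\partial_tw=Aw$. Thus $(l,\lambda)$ is a mode. Put
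\[
r_i=\lambda/\tau_i,\qquad s_i=(\lambda+l^2d_i)/\tau_i.
\]
Then $h(s)=0$. The field $\FF(r,s,\lambda)$ contains $d$ and $\tau$, so $\FF(r,s)$ has transcendence degree at least $2n-1$ over $\FF$. Hence $s$ is a generic zero of $h$, the $r_i$ are algebraically independent over $\FF(s)$, and we may identify $\FF(r,s)$ with $K$.

By Lemma~\ref{lem:face}, two elements of $S$ can have their sum in $\ZZ_{\geqslant0}\lambda$ only if both lie in $\ZZ_{\geqslant0}\lambda$. Deleting all other exponents is therefore a homomorphism of differential rings. So $\sum_{N\geqslant1}p_{N\lambda}e^{N\lambda t}$ is a formal solution and satisfies the same relation.

The case $q=1$ of Lemma~\ref{lem:face} shows that $N\lambda$ is an eigenvalue of $TJ-l'^2D$, $l'\geqslant0$, only for $N=1$ and $l'=l$. That eigenvalue is simple. Hence $p_\lambda=\alpha\,\be(s)(e^{\ii lx}+e^{-\ii lx})$ with $\alpha\ne0$, and the equation determines the other $p_{N\lambda}$ uniquely. With $z=\alpha e^{\lambda t}$ and $\zeta=e^{\ii lx}$, equation~\eqref{eq:sys} is exactly~\eqref{eq:wave}. So our series is the standing wave, and $\partial_x=\ii l\theta$. This contradicts Proposition~\ref{prop:wave}.

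\smallskip\noindent\emph{Case 2: $n=1$.}
Here $J\ne0$. Every exponent in $S$ is uniquely of the form $N\tau J-Qd$, with integers $N,Q\geqslant0$. The part of $\hat v$ with $N=1$ solves the linear equation, so it equals
\[
\sum_{l\in\ZZ}\alpha_le^{\ii lx+(\tau J-l^2d)t},\qquad\alpha_{-l}=\alpha_l.
\]
Exponents with $N\geqslant2$ are not eigenvalues, so this part determines the rest. Each term of $\hat v$ is thus a constant times $e^{\ii mx+(N\tau J-Qd)t}$, where $(N,m,Q)$ is a sum of triples $(1,l,l^2)$ with $\alpha_l\ne0$.

Since $\partial_x\hat v\ne0$, the set $\{l:\alpha_l\ne0\}$ has at least two elements. Choose adjacent ones, $l_1<l_2$. The linear form $Q-(l_1+l_2)m+l_1l_2N$ takes the value $(l-l_1)(l-l_2)\geqslant0$ on each of the triples above. Keeping only the terms on which it vanishes therefore preserves products and derivatives. The result is the series $W$ of~\eqref{eq:scalar}, with $\varphi=f/J$ and the transcendental value $\delta=d/(\tau J)$. So $W$ satisfies a relation.

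Put $z_\nu=z\zeta^{l_\nu}$ and apply Lemma~\ref{lem:hurwitz} over $\FF(\delta)$. We may take $I=I(\delta,X)$ to be a polynomial. Let $\chi(\delta)$ be a common denominator of $E$. For $p$, $m$ and $\delta_0$ as in Lemma~\ref{lem:padic}, we have
\begin{equation}\label{eq:delta0}
\delta_0=\frac{-p}{m^2-(l_1+l_2)m+l_1l_2(p+1)}.
\end{equation}
In degree $p+1$, the coefficient of $\zeta^m$ has a pole at $\delta_0$. The only other coefficient that can have one is that of $\zeta^{l_1+l_2-m}$. Taking for $\mathcal{O}$ the local ring at $\delta_0$, we obtain, for large $p$,
\[
\chi(\delta_0)\,I(\delta_0,m)\,I(\delta_0,l_1+l_2-m)=0.
\]
This holds for infinitely many $p$, and for $p-2$ values of $m$ for each. Such pairs $(p,m)$ are Zariski dense, and the map $(p,m)\mapsto(\delta_0,m)$ given by~\eqref{eq:delta0} is dominant. Hence $I=0$, a contradiction.
\end{proof}

\subsection{Solutions with prescribed initial and boundary conditions}

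We now fix the initial condition and drop the assumption of convergence. Let $\Omega\subset\RR^\ell$ be open and connected. Consider~\eqref{eq:sys} with $f=f(v,k)$, $k\in\Omega$, and
\begin{equation}\label{eq:ibc}
v(\cdot,0)=v_0(\cdot,k),\qquad\partial_xv|_{x=0}=b^0(v,k),\qquad\partial_xv|_{x=\pi}=b^\pi(v,k).
\end{equation}
Here $f,b^0,b^\pi$ are rational and have no poles on $\RR_{>0}^n\times\Omega$. The map $k\mapsto v_0(\cdot,k)\in L^\infty(0,\pi)^n$ is analytic, and each $v_0(\cdot,k)$ takes values in a compact subset of $\RR_{>0}^n$. For example, $v_0$ can be a fixed step function. We consider the solution for as long as it stays in compact subsets of $\RR_{>0}^n$.

\begin{theorem}\label{thm:prescribed}
Suppose that, for one value $k^0\in\Omega$,
\begin{enumerate}[label=(\roman*)]
\item $b^0(\cdot,k^0)=b^\pi(\cdot,k^0)=0$, and $v_0(\cdot,k^0)$ is not constant;
\item the solution of the ODE $\dot v=f(v,k^0)$ that starts at the mean of $v_0(\cdot,k^0)$ stays positive and converges to a positive admissible equilibrium $v^*$, at which all eigenvalues of $J$ have negative real parts.
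\end{enumerate}
Then the solution of~\eqref{eq:sys}, \eqref{eq:ibc} is generic for Lebesgue almost all $(d,\tau,k)\in\RR_{>0}^{2n}\times\Omega$.
\end{theorem}

\begin{proof}
We first find one generic solution, using the homogenizing effect of large diffusion (cf.~\cite{CHS}). Take $k=k^0$, all $\tau_i=1$ and all $d_i=M$. Let $\bar v_0$ be the mean of $v_0$.

The heat semigroup is a contraction in the supremum norm and commutes with $J$. So $\|e^{tA}\|\leqslant\|e^{tJ}\|$, and $v^*$ attracts exponentially an $L^\infty$-ball whose radius is independent of $M$. By (ii) and Gronwall's inequality, there is $\eta>0$, independent of $M$, such that every solution that comes within $\eta$ of the constant $\bar v_0$ later enters this ball.

Duhamel's formula gives $v(\cdot,t_1)=e^{t_1M\partial_x^2}v_0+O(t_1)$, uniformly in $M$. Choose $t_1$ small and then $M$ large. Then $\|v(\cdot,t_1)-\bar v_0\|_\infty<\eta$, so $v$ converges to $v^*$. Convergence to an exponentially stable equilibrium persists under small changes of $(d,\tau)$. We can therefore make $(d,\tau)$ algebraically independent over the field $\FF$ attached to $k^0$ and $v^*$. By Theorem~\ref{thm:main}, the solution at this parameter point $\omega^0$ is generic.

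Next we continue analytically. Let $\mathcal{W}$ be the set of pairs $(t,\omega)$, with $t>0$ and $\omega=(d,\tau,k)$, for which the solution is defined. The solution is a fixed point of Duhamel's formula for the Neumann heat kernel, in which the boundary fluxes enter with an integrable singularity in time. The Gaussian bounds on this kernel persist for complex $d_i$ near the positive axis. The usual contraction argument and interior estimates then show that $\mathcal{W}$ is open and that each $\partial_x^jv(x,t)$, $0<x<\pi$, is analytic in $\omega$. Multiplying $d$ and $\tau$ by a common factor rescales time, so these functions are analytic on $\mathcal{W}$. The set $\mathcal{W}$ is connected, because its fibres are intervals and its base is connected.

Let $M_1,\ldots,M_q$ be distinct monomials in the $\partial_x^jv_i$. At $\omega^0$ they are linearly independent functions, analytic in $t$. Hence there are points $x_\beta$ and orders $j_\beta$ such that
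\[
\det\bigl(\partial_t^{j_\beta}M_\alpha(x_\beta,t;\omega)\bigr)_{1\leqslant\alpha,\beta\leqslant q}
\]
is nonzero at $(1,\omega^0)$. This determinant is analytic on $\mathcal{W}$, so its zero set has measure zero. By Fubini's theorem, $M_1,\ldots,M_q$ are linearly independent for almost all $\omega$. There are only countably many finite sets of monomials.
\end{proof}

\subsection{Consequences for identifiability}

\begin{corollary}\label{cor:ident}
Let $v$ be a generic solution, for example one given by Theorem~\ref{thm:main} or~\ref{thm:prescribed}, and let $\mathcal{U}$ be a nonempty open subset of its domain.
\begin{enumerate}[label=(\alph*)]
\item Fix a parametrized model, an output and an algebraically identifiable function $H$. There is a proper algebraic set $Z$ of parameter values, independent of $v$ and $\mathcal{U}$, with the following property. Suppose that $v$ has parameters $k\notin Z$. Let $v'$ be any smooth solution on $\mathcal{U}$, with any parameters $k'$, such that the denominators of the model, the output and $H$ do not vanish. If $v$ and $v'$ have the same output on $\mathcal{U}$, then $H(k')=H(k)$.
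\item The only system $\partial_tv=R(v,\partial_xv,\partial_x^2v,\ldots)$ with $R$ rational, of any order and degree, that $v$ satisfies on $\mathcal{U}$ is~\eqref{eq:sys}.
\item No $v_i$ can be obtained on $\mathcal{U}$ from $x$ and $t$ by arithmetic operations and finitely many compositions with solutions of algebraic ODEs, such as elementary, elliptic, hypergeometric or Painlev\'e functions.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) By definition, $H\cdot R_2(y)=R_1(y)$ for differential polynomials $R_1,R_2$ over $\CC$, where $R_2(y)$ is a nonzero rational function of $k$ and the $\partial_x^jv_i$. This identity holds on every solution at which the denominators do not vanish. Let $Z$ consist of those $k$ at which the numerator of $R_2(y)$, or one of these denominators, vanishes identically. Since $v$ is generic, $R_2(y)$ is defined and nonzero at some point of $\mathcal{U}$. At that point $H(k')=R_1(y)/R_2(y)=H(k)$.

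(b) The difference of two distinct right-hand sides would give a relation.

(c) Such a function lies in a differential field of finite transcendence degree over $\CC$.
\end{proof}

\section{Algorithm}\label{sec:alg}

Where Theorem~\ref{thm:prescribed} applies, the following procedure replaces the Wronskian computations and the case analysis of~\cite[Algorithm~2]{BHOPRS}, for almost all true parameters. Its correctness follows from that theorem and Corollary~\ref{cor:ident}.

\begin{algo}\leavevmode
\begin{description}
\item[Input] A problem~\eqref{eq:sys}, \eqref{eq:ibc}, a rational output, and a value $k^0$ that satisfies condition (i) of Theorem~\ref{thm:prescribed} and makes the mean of $v_0$ an equilibrium.
\item[Output] Functions of the parameters that, for almost all true values, are determined by the output on any nonempty open set; or ``inconclusive''.
\end{description}
\begin{enumerate}[label=\textbf{(Step \arabic*)},leftmargin=*,align=left]
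\item Check that $J$ is strongly connected and satisfies the Routh--Hurwitz stability criterion.
\item Check~\ref{N1}, using Remark~\ref{rem:adm}, or~\ref{N2}. If Step~1 or Step~2 fails, \textbf{return} ``inconclusive''.
\item \textbf{Return} the generators of the field of algebraically identifiable functions, computed by~\cite[Algorithm~1]{BHOPRS}.
\end{enumerate}
\end{algo}

Steps~1 and~2 do not involve the output, and they involve the initial profile only through its mean.

\section{Examples}\label{sec:examples}

\begin{example}[Fisher's equation]
Consider $u_t=du_{xx}+\tau u(1-u)$ on $(0,L)$ with no-flux conditions. The equilibrium $u=1$ satisfies~\ref{N2}. By the maximum principle, it attracts exponentially every solution with bounded, nonnegative, nonzero initial data. Suppose that $\pi^2d/(\tau L^2)$ is transcendental. By Theorem~\ref{thm:main} and Remark~\ref{rem:ratios}, every such solution with nonconstant initial data is generic. This applies whenever $d$, $\tau$ and $L$ are positive algebraic numbers.
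\end{example}

\begin{example}[Standard two-species models]\label{ex:table}
In each row below, $(1,1)$ is an admissible equilibrium, and $J$ has negative trace and positive determinant.
\begin{center}\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lllcl}
Model & $f_1$ & $f_2$ & $J$ & Condition\\\hline
Competition & $u(3-2u-v)$ & $v(3-u-2v)$ & $\left(\begin{smallmatrix}-2&-1\\-1&-2\end{smallmatrix}\right)$ & \ref{N1}, $a=1$\\
Schnakenberg & $2-3u+u^2v$ & $1-u^2v$ & $\left(\begin{smallmatrix}-1&1\\-2&-1\end{smallmatrix}\right)$ & \ref{N1}, $a=1$\\
Brusselator & $2-3u+u^2v$ & $u-u^2v$ & $\left(\begin{smallmatrix}-1&1\\-1&-1\end{smallmatrix}\right)$ & \ref{N1}, $a=1$\\
Gray--Scott & $3-u-2uv^2$ & $uv^2-v$ & $\left(\begin{smallmatrix}-3&-4\\1&1\end{smallmatrix}\right)$ & \ref{N1}, $a=2$\\
Gierer--Meinhardt & $u^2/v-u$ & $2u^2-2v$ & $\left(\begin{smallmatrix}1&-1\\4&-2\end{smallmatrix}\right)$ & \ref{N1}, $a=1$\\
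Endemic infection & $2-u-uv$ & $uv-v$ & $\left(\begin{smallmatrix}-2&-1\\1&0\end{smallmatrix}\right)$ & \ref{N2}, $a=2$
\end{tabular}
\end{center}
Give each monomial in each equation its own positive coefficient, keeping the signs. Rescaling $u$ and $v$ stays within this family and moves $(1,1)$ to any positive point. The factors $\tau_i$ can be absorbed into the coefficients.

Theorem~\ref{thm:prescribed} now applies to \emph{every} nonconstant initial condition with values in a compact subset of $\RR_{>0}^2$. For each of them, the no-flux solution is generic for almost all diffusion and reaction coefficients. This includes parameter regions with Turing patterns or oscillations. The same holds with Robin conditions, for almost all values of the parameters including the Robin coefficients.
\end{example}

\begin{example}[Competition with one observed species]\label{ex:lv}
We return to the model of~\cite[Example~4]{BHOPRS}:
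\begin{gather*}
u_t=d_1u_{xx}+u(a_1-b_1u-c_1v),\qquad v_t=d_2v_{xx}+v(a_2-b_2u-c_2v),\\
y=u.
\end{gather*}
It is posed there on the line, with logistic initial profiles. We pose it on $(0,\pi)$ with no-flux conditions. The solution is generic in each of two situations.
\begin{enumerate}[label=(\alph*)]
\item The eight positive parameters are algebraically independent over $\QQ$ and satisfy $c_1/c_2<a_1/a_2<b_1/b_2$. The initial condition is \emph{any} nonconstant positive continuous pair on $[0,\pi]$.
\item The initial condition is a fixed pair as in Example~\ref{ex:table}, and the parameters avoid a null subset of $\RR_{>0}^8$.
\end{enumerate}
Case (b) is part of Example~\ref{ex:table}. In case (a), every positive solution converges to the coexistence equilibrium~\cite{Brown}. This equilibrium is linearly stable for all $d_1,d_2>0$ and satisfies~\ref{N1}. So Theorem~\ref{thm:main} applies, with $\tau_i=a_i$ and $\FF=\QQ(b_1/a_1,c_1/a_1,b_2/a_2,c_2/a_2)$.

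We can read off exactly what $y$ determines. Put
\[
c=c_2/c_1,\qquad\alpha=2ca_1-a_2,\qquad\beta=2cb_1-b_2.
\]
The first equation gives $w:=c_1v=a_1-b_1y-(y_t-d_1y_{xx})/y$. The second becomes
\begin{equation}\label{eq:io}
-w_t+d_2w_{xx}+w(a_2-b_2y-cw)=0.
\end{equation}
The derivative $y_{tt}$ occurs in~\eqref{eq:io} only through the term $y_{tt}/y$. Seven other coefficients are as follows.
\begin{center}\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{ccccccc}
$y_x^2y_t/y^3$ & $y_x^2y_{xx}/y^3$ & $y_t^2/y^2$ & $y_t/y$ & $y_t$ & $y_{xx}$ & $y$\\\hline
$-2d_2$ & $2d_1d_2$ & $-1-c$ & $\alpha$ & $b_1-\beta$ & $d_1\beta-d_2b_1$ & $b_1\alpha-a_1b_2$
\end{tabular}
\end{center}
The pairs $(y,y_t)$ and $(u,v)$ generate the same $\partial_x$-field. So, for a generic solution, the functions $\partial_x^jy$ and $\partial_x^jy_t$ are algebraically independent.

Suppose that other positive parameters produce the same $y$ on an open set. Subtracting the two versions of~\eqref{eq:io} removes $y_{tt}$, so all coefficients agree. Since $d_1\ne d_2$ outside a null set, the table determines successively
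\[
d_2,\quad d_1,\quad c_2/c_1,\quad b_1,\quad b_2,\quad a_1,\quad a_2.
\]
If the initial value of $v$ is unknown, nothing more is determined, because of the scaling $(c_1,c_2,v)\mapsto(\kappa c_1,\kappa c_2,v/\kappa)$ observed in~\cite{BHOPRS}.
\end{example}

\begin{example}[The role of the hypotheses]
Theorem~\ref{thm:main} needs some assumption of each of its three kinds.
\begin{itemize}
\item \emph{Nonlinearity.} If $f$ is linear, a single decaying Fourier mode satisfies $\partial_x^2v+l^2v=0$.
\item \emph{Connectivity.} If $c_1=0$ in Example~\ref{ex:lv}, then $u$ can remain equal to $a_1/b_1$ while $v$ depends on $x$.
\item \emph{Generic rates.} Let $d_1=d_2$ and $a_1=a_2$ in Example~\ref{ex:lv}, and let $(u^*,v^*)$ be a coexistence equilibrium. If $w$ solves Fisher's equation with these rates, then $(u,v)=(u^*w,v^*w)$ is a solution. It satisfies $v^*u-u^*v=0$.
\end{itemize}
We do not know whether~\ref{N1} and~\ref{N2} can be replaced by the sole assumption that $f$ is nonlinear.
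\end{example}

\begin{thebibliography}{99}

\bibitem{AZ} M.~J. Ablowitz and A.~Zeppetella, \emph{Explicit solutions of Fisher's equation for a special wave speed}, Bull. Math. Biol. \textbf{41} (1979), 835--840.

\bibitem{Brown} P.~N. Brown, \emph{Decay to uniform states in ecological interactions}, SIAM J. Appl. Math. \textbf{38} (1980), 22--37.

\bibitem{BTFB} A.~P. Browning, M.~Ta\c{s}c\u{a}, C.~Falc\'o, and R.~E. Baker, \emph{Structural identifiability analysis of linear reaction-advection-diffusion processes in mathematical biology}, arXiv:2309.15326.

\bibitem{BHOPRS} H.~M. Byrne, H.~A. Harrington, A.~Ovchinnikov, G.~Pogudin, H.~Rahkooy, and P.~Soto, \emph{Algebraic identifiability of partial differential equation models}, Nonlinearity \textbf{38} (2025), 025022. Numbering follows arXiv:2402.04241.

\bibitem{Cassels} J.~W.~S. Cassels, \emph{An embedding theorem for fields}, Bull. Austral. Math. Soc. \textbf{14} (1976), 193--198.

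\bibitem{CBB} A.~Ceccarelli, A.~P. Browning, and R.~E. Baker, \emph{Structural identifiability of partially-observed stochastic processes: from single-particle trajectories to total particle density data}, arXiv:2605.13504.

\bibitem{CD} R.~Cherniha and V.~Davydovych, \emph{Nonlinear Reaction-Diffusion Systems}, Lecture Notes in Math. 2196, Springer, 2017.

\bibitem{CHS} E.~Conway, D.~Hoff, and J.~Smoller, \emph{Large time behavior of solutions of systems of nonlinear reaction-diffusion equations}, SIAM J. Appl. Math. \textbf{35} (1978), 1--16.

\bibitem{DN} Y.~Duan and J.~Nagloo, \emph{Algebraic independence of the solutions of the classical Lotka-Volterra system}, arXiv:2502.17194.

\bibitem{FS} C.~Foias and J.-C. Saut, \emph{Linearization and normal form of the Navier--Stokes equations with potential forces}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire \textbf{4} (1987), 1--47.

\bibitem{Friedman} A.~Friedman, \emph{On the regularity of the solutions of nonlinear elliptic and parabolic systems of partial differential equations}, J. Math. Mech. \textbf{7} (1958), 43--59.

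\bibitem{HL} D.~J. Hartfiel and R.~Loewy, \emph{On matrices having equal corresponding principal minors}, Linear Algebra Appl. \textbf{58} (1984), 147--167.

\bibitem{Henry} D.~Henry, \emph{Geometric Theory of Semilinear Parabolic Equations}, Lecture Notes in Math. 840, Springer, 1981.

\bibitem{HOPY} H.~Hong, A.~Ovchinnikov, G.~Pogudin, and C.~Yap, \emph{Global identifiability of differential models}, Comm. Pure Appl. Math. \textbf{73} (2020), 1831--1879.

\bibitem{Hurwitz} A.~Hurwitz, \emph{Sur le d\'eveloppement des fonctions satisfaisant \`a une \'equation diff\'erentielle alg\'ebrique}, Ann. Sci. \'Ecole Norm. Sup. (3) \textbf{6} (1889), 327--332.

\bibitem{Ostrowski} A.~Ostrowski, \emph{\"Uber Dirichletsche Reihen und algebraische Differentialgleichungen}, Math. Z. \textbf{8} (1920), 241--298.

\bibitem{RKE} M.~Renardy, D.~Kirschner, and M.~Eisenberg, \emph{Structural identifiability analysis of PDEs: a case study in continuous age-structured epidemic models}, arXiv:2102.06178.

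\bibitem{SAD} M.~P. Saccomani, S.~Audoly, and L.~D'Angi\`o, \emph{Parameter identifiability of nonlinear systems: the role of initial conditions}, Automatica \textbf{39} (2003), 619--632.

\bibitem{SB} Y.~Salmaniw and A.~P. Browning, \emph{Structural identifiability of linear-in-parameter parabolic PDEs through auxiliary elliptic operators}, arXiv:2411.17553.

\bibitem{SBBK} P.~Scholl, A.~Bacho, H.~Boche, and G.~Kutyniok, \emph{Symbolic recovery of differential equations: the identifiability problem}, arXiv:2210.08342.

\bibitem{ZS} V.~E. Zakharov and E.~I. Schulman, \emph{On additional motion invariants of classical Hamiltonian wave systems}, Physica D \textbf{29} (1988), 283--320.

\end{thebibliography}

\end{document}
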